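# On the Symmetries of Universally Consistent Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which changes of coordinates of $\mathbb R^d$, $d\ge2$, a universally consistent learning rule can ignore, once it ignores rigid motions. For any family of locally bi-Lipschitz maps there are two possibilities. If the maps are all projective, or all Möbius, then some invariant rule is consistent for every distribution and attains the minimax rate on a prescribed Hölder class. In every other case, there is a ball on which the predictions of any invariant rule are almost everywhere independent of the features, at every sample size. In particular, if the maps are defined on the whole space, consistency forces them to be affine. For rules based on coordinatewise ranks, we show that the only homeomorphisms that can be added to their symmetries come from permuting and reversing the axes.

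## 1 Introduction

Given labelled points $(x_1,y_1),\dots,(x_n,y_n)$ and a query $x\in\mathbb R^d$, a learning rule predicts the label of $x$. The coordinates in which the points are recorded are often a matter of convention. If a change of coordinates $T$ is applied to the training points and to the query, the learning problem is the same, and one would like the prediction to be the same. A rule with this property is *invariant* under $T$. This is a property of the algorithm, and it assumes no symmetry of the function to be learned.

Standard methods come with two different kinds of invariance. Nearest neighbours and radial kernel methods ignore translations and rotations. Methods based on ranks, such as suitably implemented decision trees, ignore increasing transformations of each feature. Both kinds are compatible with *universal consistency*, that is, convergence to the optimal predictor for every distribution. On the other hand, a rule that ignores all diffeomorphisms of $\mathbb R^d$, $d\geq 2$, cannot learn, since any tuple of distinct points can be moved to any other. The problem is to locate the boundary between these situations.

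Our first result locates it for rules that ignore rigid motions. Exactly two maximal geometries are possible, the projective one and the Möbius one, and neither costs anything in the rate of convergence. One further locally bi-Lipschitz symmetry makes learning impossible, even if it is close to the identity, has kinks, or is defined only on a small open set. Our second result shows that the geometry of ranks is also maximal, up to permuting and reversing the axes.

Sec. 2 reviews earlier work and fixes the notation. The theorems are stated in Sec. 3.1, their ingredients are presented in Sec. 3.2, and the proofs are completed in Sec. 3.3. The remaining lemmata are proved in the Appendix.

## 2 Problem Setup

### 2.1 Related work and motivation

We first recall what is known about invariant rules and about the groups involved, and then state the objective.

**Consistent invariant rules.** Stone [1] proved that nearest neighbour rules are universally consistent. Invariance under monotone transformations of the axes was raised by Olshen in the discussion of that paper, and was pursued in [2, 3]; see also [4]. Affine invariant rules were constructed by Biau, Devroye, Dujmović and Krzyżak [5] and by Paindaveine and Van Bever [6], who prove consistency under absolute continuity assumptions. These are the closest earlier results. Each constructs a rule for one group, and leaves open how much further invariance can be pushed.

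**The price of invariance.** Rotation invariance increases the sample complexity of particular problems [7, 8], and has been proposed as a reason why neural networks trail trees on tabular data [9]. Those results concern the speed of learning, whereas our lower bound holds at every sample size. Invariance of the *target* is a different assumption, which reduces sample complexity [10].

**Groups generated by a nonlinear map.** Families of flows that can move arbitrary finite tuples are studied in the control theory of deep networks [11, 12]. In particular, [12] treats affine invariant families containing a nonlinear vector field. Lakatos and Tal [13] prove 4-transitivity for groups of diffeomorphisms that properly extend the conformal group of the 2-sphere. The special role of the projective and conformal Lie algebras is classical [14, 15], and Lemma 4 below belongs to that theory. We start from rigid motions and maps that may be non-smooth and only locally defined, so Lie brackets are not available at the outset.

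**Localization.** The technique of localizing at a point and then using the rotations about that point appears in [16], for operators commuting with all diffeomorphisms. There, compactly supported maps do the localizing. In Lemma 3, rotations do both jobs. That lemma is also related to classical results on mean value equations with polynomial solutions [17].

Our objective is to characterize the families $\mathcal T$ of transformations for which a universally consistent rule can be invariant under $\mathcal T$ together with one of the two standard groups. To our knowledge, no such characterization has been given.

### 2.2 Notations

Throughout, $d\ge2$, and $B_\rho$ is the open ball of radius $\rho$ about $0$, with $B_\infty=\mathbb R^d$.

A *rule* is a sequence of Borel maps $f_n:\mathbb R^d\times(\mathbb R^d\times\{0,1\})^n\to[0,1]$. Let $(X,Y)\sim P$, let $\eta(x)=P(Y=1\mid X=x)$, and let $D_n$ be an independent i.i.d. sample of size $n$. Set
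$$\mathrm{Err}_n(P)=\mathbb E\big(f_n(X;D_n)-\eta(X)\big)^2 .$$
The rule is *universally consistent* if $\mathrm{Err}_n(P)\to0$ for every $P$. We write $\mathcal P_s$ for the distributions such that $X\in[0,1]^d$ and $\eta$ has a $[0,1]$-valued version in the unit ball of the Hölder space $C^s([0,1]^d)$. The minimax rate on $\mathcal P_s$ is $n^{-2s/(2s+d)}$ [18].

A function $F$ on $(\mathbb R^d)^N$ is *invariant* under $T:U\to\mathbb R^d$ if
$$F(Tx_1,\dots,Tx_N)=F(x_1,\dots,x_N)\qquad\text{for all }\mathbf x=(x_1,\dots,x_N)\in U^N .$$
A rule is invariant if, for each $n$ and each choice of labels, it is an invariant function of its $n+1$ points.

A *deformation* is a locally bi-Lipschitz map $T:U\to\mathbb R^d$ on a nonempty connected open set. It is *projective* if it is the restriction of an invertible projective transformation $x\mapsto(Ax+b)/(c\cdot x+e)$. It is *Möbius* if it is the restriction of a composition of similarities and of the inversion $x\mapsto x/|x|^2$.

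The group of rigid motions $x\mapsto Rx+a$, $R\in SO(d)$, is $SE(d)$. Its Lie algebra $\mathfrak{se}(d)$ consists of the vector fields $Ax+b$ with $A$ antisymmetric. The group of maps $x\mapsto(\varphi_1(x_1),\dots,\varphi_d(x_d))$, where the $\varphi_i$ are increasing homeomorphisms of $\mathbb R$, is $\mathrm{Mon}(d)$. For vector fields we write
$$T^*V=(DT)^{-1}\,V\circ T,\qquad [V,W]=DW\,V-DV\,W,\qquad V^{(N)}(\mathbf x)=(V(x_1),\dots,V(x_N)).$$
With $\mathfrak{co}(d)=\mathfrak{so}(d)\oplus\mathbb R I$, the projective and conformal algebras are
$$\mathfrak p=\{b+Ax+(c\cdot x)x:\ A\in\mathfrak{gl}(d)\},\qquad \mathfrak c=\{b+Ax+2(c\cdot x)x-|x|^2c:\ A\in\mathfrak{co}(d)\},$$
where $b$ and $c$ range over $\mathbb R^d$.

## 3 Main theorems

We treat first the rules that ignore rigid motions (Theorem 1), and then those that ignore monotone transformations of the features (Theorem 2).

### 3.1 Theorem statements

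**Theorem 1 (Euclidean case).** *Let $\mathcal T$ be a family of deformations. A universally consistent rule invariant under $SE(d)$ and $\mathcal T$ exists if and only if the members of $\mathcal T$ are all projective or all Möbius. More precisely:*

*(i) For each $s>0$ there is a universally consistent rule, invariant under all projective maps, such that*
$$\sup_{P\in\mathcal P_s}\mathrm{Err}_n(P)\le C_{d,s}\,n^{-2s/(2s+d)} .$$
*The same holds with Möbius maps in place of projective maps.*

*(ii) Suppose that the members of $\mathcal T$ are neither all projective nor all Möbius. Then there is $\rho>0$ such that, for every $N$, every bounded Borel function invariant under $SE(d)$ and $\mathcal T$ is almost everywhere constant on $B_\rho^N$. Every rule with these invariances therefore satisfies*
$$\mathrm{Err}_n(P)\ge\operatorname{Var}\eta(X)\qquad\text{for all }n$$
*whenever $X$ has a density concentrated on $B_\rho$. If the members of $\mathcal T$ are defined on all of $\mathbb R^d$, one can take $\rho=\infty$.*

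**Theorem 2 (Rank case).** *Let $\mathcal T$ be a family of homeomorphisms of $\mathbb R^d$. A universally consistent rule invariant under $\mathrm{Mon}(d)$ and $\mathcal T$ exists if and only if every $T\in\mathcal T$ has the form*
$$T(x)_{\sigma(i)}=\varphi_i(x_i),\qquad i=1,\dots,d,\tag{1}$$
*where $\sigma$ is a permutation and the $\varphi_i$ are homeomorphisms of $\mathbb R$.*

**Remark 1.** A projective or Möbius map that is finite on all of $\mathbb R^d$ is affine. Hence a group of locally bi-Lipschitz homeomorphisms of $\mathbb R^d$ containing $SE(d)$ admits an invariant universally consistent rule exactly when it consists of affine maps.

**Remark 2.** A map $(\varphi(x_1),x_2,\dots,x_d)$ is projective or Möbius only if $\varphi$ is affine. So a universally consistent rule that ignores rigid motions cannot also ignore the logarithm of one positive feature, or a leaky ReLU applied to one feature. It can ignore a shear, and it can ignore an inversion, but it cannot ignore both.

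**Remark 3.** Randomization does not help. If a randomized classifier is invariant in law, its probability of predicting $1$ is an invariant rule. In the setting of (ii), its misclassification probability is then at least $\min\{P(Y=0),P(Y=1)\}$. Likewise, an invariant two-sample test has the same rejection probability for all pairs of densities on $B_\rho$.

**Remark 4.** The condition $d\ge2$ is necessary in Theorem 1. On the line, the rule constructed for Theorem 2 is universally consistent and ignores every homeomorphism.

### 3.2 Proof Sketch

The main work is Theorem 1(ii). Suppose that a non-trivial invariant set of $N$-tuples exists. We show that the symmetries produce continuous vector fields tangent to this set, and that these fields satisfy a linear relation at some tuple. Localizing the relation at one point forces the symmetries to be smooth and to generate a finite-dimensional Lie algebra. It remains to identify that algebra.

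The first lemma expresses invariance in a form that needs only one bounded derivative of $T$.

**Lemma 1 (Transport identity).** *Let $F$ be a bounded Borel function on $(\mathbb R^d)^N$, invariant under $SE(d)$ and under a deformation $T:U\to\mathbb R^d$. Let $Z\in\mathfrak{se}(d)$, $V=T^*Z$ and $J=|\det DT|$. Then, as distributions on $U^N$,*
$$\operatorname{div}\Big(F(\mathbf x)\,V^{(N)}(\mathbf x)\prod_{j=1}^NJ(x_j)\Big)=0 .$$

An invariant set is only measurable, so it need not have a boundary normal in any usual sense. The next lemma provides a substitute.

**Lemma 2 (A normal direction).** *Let $\Omega\subset\mathbb R^m$ be open and connected. Let $E$ be a Borel set such that $\Omega\cap E$ and $\Omega\setminus E$ have positive measure. Let $\mathcal W_E$ be the space of continuous vector fields $W$ on $\Omega$ with $\operatorname{div}(1_EW)\in L^\infty_{\rm loc}(\Omega)$. Then there are $\mathbf x\in\Omega$ and $\xi\ne0$ such that $\xi\cdot W(\mathbf x)=0$ for all $W\in\mathcal W_E$.*

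One such relation, imposed in all positions of the tuple, is very restrictive.

**Lemma 3 (Key lemma).** *Let $x_1,\dots,x_N\in B_\rho$ be distinct, with $\rho<\infty$, and let $\xi_1,\dots,\xi_N\in\mathbb R^d$ be not all zero. There is an integer $\kappa$, depending only on the $x_k$ and $\xi_k$, with the following property. If $V\in L^\infty(B_{3\rho};\mathbb R^d)$ satisfies*
$$\sum_{k=1}^N\xi_k\cdot R^{-1}V(Rx_k+a)=0\qquad\text{for every }R\in SO(d)\text{ and a.e. }a\in B_{2\rho},\tag{2}$$
*then $V$ agrees a.e. on $B_\rho$ with a polynomial of degree at most $\kappa$.*

*Proof.* Mollification preserves (2), with $\rho$ slightly decreased, and polynomials of bounded degree are closed under $L^1_{\rm loc}$ limits. We may therefore assume that $V$ is smooth. We also assume $\xi_1\neq0$.

**Step 1: localization at $x_1$.** Let $O\subset SE(d)$ be the open set of motions with $a\in B_{2\rho}$. Consider functionals $\lambda=\sum_k\lambda_k$ on smooth fields, where $\lambda_k(W)$ is a finite linear combination of derivatives of the components of $W$ at $x_k$. Call $\lambda$ a *relation* if $\lambda(g^*V)=0$ for all $g\in O$. By (2), $W\mapsto\sum_k\xi_k\cdot W(x_k)$ is a relation.

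For $Z\in\mathfrak{se}(d)$, put $L_ZW=[Z,W]$. Replacing $g$ by $ge^{tZ}$ and differentiating at $t=0$ shows that $\lambda\circ L_Z$ is a relation whenever $\lambda$ is.

For $k\ge2$, choose an infinitesimal rotation $Z_k$ about $x_k$ with $w_k:=Z_k(x_1)\ne0$. Since $Z_k(x_k)=0$, composition with $L_{Z_k}$ does not raise the order of a functional at $x_k$. Functionals of bounded order at $x_k$ form a finite-dimensional space. By the Cayley–Hamilton theorem, there is a monic polynomial $p_k$ such that $\lambda_k\circ p_k(L_{Z_k})=0$.

At $x_1$, write $\lambda_1(W)=q(\partial)\cdot W(x_1)$ with $q\in\mathbb R[\zeta]^d$. Composition with $L_{Z_k}$ multiplies the leading homogeneous part of $q$ by $w_k\cdot\zeta$. Thus $\lambda\circ p_k(L_{Z_k})$ has no term at $x_k$ and a nonzero term at $x_1$. Terms that were already zero remain zero.

Removing $x_2,\dots,x_N$ in turn gives a relation $W\mapsto q(\partial)\cdot W(x_1)$. Here $q$ depends only on the $x_k$ and $\xi_k$, and its leading part is $\prod_{k\ge2}(w_k\cdot\zeta)^{m_k}\,\xi_1$ for some integers $m_k\geq 0$.

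For each $R$, the points $Rx_1+a$ with $a\in B_{2\rho}$ cover $B_\rho$. Hence $V$ solves the constant coefficient system
$$q_R(\partial)\cdot V=0\ \text{ on }B_\rho,\qquad q_R(\zeta)=Rq(R^{-1}\zeta),\quad R\in SO(d).\tag{3}$$
The leading part of $q_R$ is $\sigma_R(\zeta)=\prod_{k\ge2}(Rw_k\cdot\zeta)^{m_k}\,R\xi_1$.

**Step 2: the space $S$ of smooth solutions of (3) is finite-dimensional.** Fix $\zeta\in\mathbb C^d\setminus\{0\}$. Each function $R\mapsto Rw_k\cdot\zeta$ is analytic and not identically zero on the connected manifold $SO(d)$. So all of them are nonzero on a dense set. In this set we can choose $R_1,\dots,R_d$ such that the vectors $R_i\xi_1$ are independent.

It follows that the homogeneous polynomials $\det(\sigma_{R_1},\dots,\sigma_{R_d})$ have no common zero in $\mathbb C^d\setminus\{0\}$. By the Nullstellensatz, the ideal they generate contains all monomials of some degree $r$. By Cramer's rule, each $\zeta^\alpha e_i$ with $|\alpha|=r$ is then a combination of the $\sigma_R$ with polynomial coefficients, which may be taken real and homogeneous.

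The same combination of the equations (3) expresses $\partial^\alpha V_i$ linearly in derivatives of order less than $r$. These lower derivatives therefore solve a linear differential equation along each ray from $0$, and are determined by their values at $0$. This bounds $\dim S$ in terms of $r$ and $d$.

**Step 3: the solutions are polynomials.** The space $S$ is stable under derivatives and under pullback by rotations. The commuting operators $\partial_1,\dots,\partial_d$ on $S\otimes\mathbb C$ have finitely many joint eigenvalues $\zeta\in\mathbb C^d$, and $SO(d)$ permutes them. Being connected, it fixes each of them, so $\zeta=0$. The operators can thus be made simultaneously strictly triangular, and every product of $\dim S$ of them vanishes. ∎

The next two lemmata turn a degree bound into a description of $T$.

**Lemma 4 (The two algebras).** *A finite-dimensional Lie algebra of polynomial vector fields that contains $\mathfrak{se}(d)$ is contained in $\mathfrak p$ or in $\mathfrak c$.*

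**Lemma 5 (From fields to maps).** *Let $T$ be a smooth local diffeomorphism from a ball into $\mathbb R^d$. If $T^*\mathfrak{se}(d)\subset\mathfrak p$, then $T$ is projective. If $T^*\mathfrak{se}(d)\subset\mathfrak c$, then $T$ is Möbius.*

To construct invariant rules we cannot average over the projective or Möbius group, which are not amenable. We average over the finitely many patterns that the group produces on the data. This uses progressive mixtures with an exchangeable prior, for which see Catoni [19, 20].

A *step function of level $j\ge1$* takes values in $\mathbb Q\cap[0,1]$, is constant on the half-open dyadic cubes of side $2^{-j}$, and vanishes outside $[-2^j,2^j)^d$ and at $\infty$. Its grid has $K_j=2\cdot4^j+1$ thresholds per axis. There are countably many step functions. For a set $\mathcal G$ of maps $\mathbb R^d\to\mathbb R^d\cup\{\infty\}$ and a step function $h$, let
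$$\Pi_h(\mathbf x)=\{(h(gx_1),\dots,h(gx_N)):g\in\mathcal G\},\qquad M_h(N)=\max_{\mathbf x}|\Pi_h(\mathbf x)| .$$

**Lemma 6 (Mixing over patterns).** *Assume that $\mathcal G$ contains the identity and that all sets $\{\mathbf x:v\in\Pi_h(\mathbf x)\}$ are Borel. Let $\pi$ be a probability giving positive mass to every step function. There is a rule such that, for all $P$, $n$ and $h$,*
$$\mathrm{Err}_n(P)\le\mathbb E\big(h(X)-\eta(X)\big)^2+\frac2{n+1}\log\frac{M_h(n+1)}{\pi(h)} .\tag{4}$$
*This rule is invariant under every $T:U\to\mathbb R^d$ satisfying $\{g\circ T:g\in\mathcal G\}=\{g|_U:g\in\mathcal G\}$.*

For the rank case, call two points *tied* if they agree in at least one coordinate.

**Lemma 7 (Ties).** *A homeomorphism of $\mathbb R^d$ that sends tied pairs to tied pairs has the form (1).*

### 3.3 Proof conclusions

**Proof of Theorem 1(ii).** Choose $T_1\in\mathcal T$ that is not projective and $T_2\in\mathcal T$ that is not Möbius. They may coincide.

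Two projective maps that agree on an open set are equal. Since the domain of $T_1$ is connected, it contains a point on no neighbourhood of which $T_1$ is projective. Similarly, there is a point on no neighbourhood of which $T_2$ is Möbius. After precomposing with translations, which preserves invariance, both points are $0$. Fix any finite $\rho$ such that both domains contain $\overline{B_{3\rho}}$.

Suppose that some invariant function is not a.e. constant on $B_\rho^N$. One of its superlevel sets is an invariant set $E$ that is neither null nor of full measure in $B_\rho^N$. Let $\Omega\subset B_\rho^N$ be the set of tuples of distinct points. It is open, has full measure, and is connected because $d\ge2$. Let $\mathbf x$ and $\xi=(\xi_1,\dots,\xi_N)$ be given by Lemma 2.

*Step 1: $T_1$ and $T_2$ are smooth on $B_\rho$.* Let $T$ be either map, let $V=T^*Z$ with $Z\in\mathfrak{se}(d)$, and let $J=|\det DT|$. Both $V$ and $J$ are bounded on $B_{3\rho}$. For $R\in SO(d)$ and $\chi\in C_c(B_{2\rho})$, define a field $W=(W_1,\dots,W_N)$ on $B_\rho^N$ by
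$$W_k(\mathbf z)=\int\chi(a)\,R^{-1}V(Rz_k+a)\prod_{j=1}^NJ(Rz_j+a)\,da .$$
It is continuous, because the factors are bounded and translation is continuous in $L^1$.

Apply Lemma 1 to each deformation $z\mapsto T(Rz+a)$ and integrate against $\chi$. This gives $\operatorname{div}(1_EW)=0$, and hence $\xi\cdot W(\mathbf x)=0$. Since $\chi$ is arbitrary and $J>0$ a.e., $V$ satisfies (2). By Lemma 3, it is a polynomial on $B_\rho$.

Taking $Z$ constant shows that $(DT)^{-1}$ agrees a.e. on $B_\rho$ with a polynomial matrix. Its determinant is bounded away from zero there, because $DT$ is bounded. Thus $T$ is a smooth local diffeomorphism on $B_\rho$.

*Step 2: a finite-dimensional algebra.* Let $\mathfrak h$ be the space of polynomial fields $V$ such that $V^{(N)}\cdot\nabla1_E=0$ as a distribution on $B_\rho^N$. It is a Lie algebra, since $[V,V']^{(N)}=[V^{(N)},V'^{(N)}]$.

For $T\in\{\mathrm{id},T_1,T_2\}$, the coefficients in Lemma 1 are now smooth on $B_\rho^N$. Applying that lemma with $F=1_E$ and with $F=1$, the product rule gives $T^*\mathfrak{se}(d)\subset\mathfrak h$.

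For $Z\in\mathfrak{se}(d)$, the operator $L_Z$ preserves the finite-dimensional space of elements of $\mathfrak h$ of degree at most any given integer. So does its exponential $(e^{Z})^*$. Hence $\mathfrak h$ is stable under pullback by $SE(d)$.

If $V\in\mathfrak h$, then $\operatorname{div}(1_EV^{(N)})=1_E\operatorname{div}V^{(N)}$ is bounded, so $\xi\cdot V^{(N)}(\mathbf x)=0$. Applying this to all $g^*V$ with $g\in SE(d)$ gives (2). By Lemma 3, every element of $\mathfrak h$ has degree at most $\kappa$.

*Step 3: conclusion.* By Lemma 4, $\mathfrak h\subset\mathfrak p$ or $\mathfrak h\subset\mathfrak c$. By Lemma 5, either $T_1$ is projective on $B_\rho$ or $T_2$ is Möbius on $B_\rho$. This is a contradiction. If both maps are defined on $\mathbb R^d$, the argument applies to every finite $\rho$, which gives the statement for $\rho=\infty$.

Finally, apply the result with $N=n+1$ to each of the $2^n$ choices of labels. If $X$ has a density on $B_\rho$, then $f_n(X;D_n)$ is almost surely a function of $Y_1,\dots,Y_n$. It is therefore independent of $X$, and $\mathrm{Err}_n(P)\ge\operatorname{Var}\eta(X)$. ∎

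**Proof of Theorem 1(i).** Set $\hat x=(1,x)$ in the projective case and $\hat x=(1,x,|x|^2)$ in the Möbius case, with coordinates numbered from $0$. For an invertible matrix $A$ and $z=A\hat x$, let $g_A(x)=(z_1,\dots,z_d)/z_0$, with $g_A(x)=\infty$ if $z_0=0$. Let $\mathcal G$ be the set of all $g_A$. It contains the identity.

For each map $T$ of the given type there is an invertible matrix $A_T$ such that $\widehat{Tx}$ is a nonzero multiple of $A_T\hat x$. In the Möbius case this is checked on similarities and on the inversion, with $\hat\infty=(0,\dots,0,1)$. Thus $g_A\circ T=g_{AA_T}$ on the domain of $T$, which is the invariance condition of Lemma 6. The sets $\{\mathbf x:v\in\Pi_h(\mathbf x)\}$ are projections of semialgebraic sets. By the Tarski–Seidenberg theorem they are semialgebraic, hence Borel.

If $h$ has level $j$, its pattern under $g_A$ is determined by the signs of $z_0$ and $z_i-tz_0$ at the $N$ points, where $1\le i\le d$ and $t$ is a threshold. These are $L=N(1+dK_j)$ linear forms in the entries of $A$. A family of $L$ linear forms on $\mathbb R^m$ has at most $\sum_{i\le m}2^i\binom Li\le(2L+1)^m$ sign patterns. Therefore
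$$\log M_h(N)\le C_d\,(j+\log N).$$
For every $P$, step functions approximate $\eta$ in mean square. So (4) gives universal consistency.

It remains to choose $\pi$. The Hölder unit ball has a uniform $2^{-i}$-net of log-cardinality at most $C2^{id/s}$ [21]. Its members are uniformly $\min(s,1)$-Hölder. Rounding therefore gives a set $\mathcal H_i$ of step functions of level at most $Ci$, with $\log|\mathcal H_i|\le C2^{id/s}$, that approximates every $\eta$ from $\mathcal P_s$ within $C2^{-i}$ on $[0,1]^d$.

Spread mass $2^{-i-1}$ uniformly on $\mathcal H_i$ for each $i\ge1$, and spread the remaining half over all step functions. Then (4) gives
$$\sup_{P\in\mathcal P_s}\mathrm{Err}_n(P)\le C\Big(4^{-i}+\frac{2^{id/s}+i+\log(n+1)}{n+1}\Big).$$
Take $2^i$ of order $n^{s/(2s+d)}$. ∎

**Proof of Theorem 2.** For sufficiency, let $\mathcal G$ be the group of maps (1). The set $\Pi_h(\mathbf x)$ depends only on the coordinatewise orderings of $\mathbf x$, ties included, so the Borel condition holds. Once $\sigma$ and the orientations of the $\varphi_i$ are fixed, each threshold splits the points in at most $N+1$ ways. Hence $M_h(N)\le d!\,2^d(N+1)^{dK_j}$ for $h$ of level $j$, and Lemma 6 gives an invariant universally consistent rule.

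For necessity, suppose that $T\in\mathcal T$ is not of the form (1). By Lemma 7, there is a tied pair $p,q$ whose images are not tied. After a small perturbation, $p_i=q_i$ for exactly one index $i$. Let $v_i=0$ and $v_j=\operatorname{sign}(q_j-p_j)$ for $j\ne i$.

Let $F$ be invariant under $\mathrm{Mon}(d)$ and $T$. On tuples without ties, $F$ depends only on the $d$ orderings, so it is locally constant there. Consider tuples $x_k=s_kv+t_ke_i$ with distinct $s_k$ and distinct $t_k$. We claim that $F$ does not depend on the ordering of the $t_k$.

Let $k,l$ be adjacent in that ordering, with $s_k<s_l$. Move $t_k$ to $t_l$, and then apply an element of $\mathrm{Mon}(d)$ that sends these two points to $p$ and $q$. The resulting tuple $\mathbf z$ has exactly one tie. Since $T$ is open, we can perturb the other points, keeping all orderings, so that the image of $\mathbf z$ under $T$ has no tie.

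Now $F$ is constant near this image, hence near $\mathbf z$. Every neighbourhood of $\mathbf z$ contains tuples that break the tie in either way. So exchanging $k$ and $l$ in the ordering of the $t$'s does not change $F$. Adjacent exchanges generate all permutations, which proves the claim.

Let $(S,S')$ be uniform on $[0,1]^2$, and put $X=Sv+S'e_i$ and $Y=1_{\{S'>1/2\}}$. By the claim, the prediction of an invariant rule is almost surely a function of the $S$-coordinates and the training labels. It is thus independent of $\eta(X)=Y$, and $\mathrm{Err}_n(P)\ge1/4$ for every $n$. ∎

## 4 Remarks and conclusion

We have found the maximal symmetries of universally consistent rules above each of the two standard groups. Rigid motions extend to projective or to Möbius geometry, with no loss in the Hölder rate. Monotone transformations extend only by permutations and reversals of the axes. Three questions remain.

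**On the regularity assumption.** Theorem 2 holds for arbitrary homeomorphisms, while Theorem 1 assumes that the maps are locally bi-Lipschitz. Since a map may be restricted to any connected open set, isolated singularities such as that of $t\mapsto t^3$ cause no difficulty. We do not know whether Theorem 1 holds for all homeomorphisms.

**Smaller base groups.** Lemma 3 uses rotations in an essential way. If only translations are required, the projective, Möbius and rank geometries all occur, and we do not have a complete list.

**Approximate invariance.** A universally consistent rule is asymptotically invariant, in mean square, under each fixed Borel injection, because both predictions converge to $\eta(X)$. Our theorems concern exact invariance at finite sample sizes. A quantitative tradeoff between invariance error and prediction error would connect these two statements.

## A Technical Lemmata

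### A.1 Invariant sets and vector fields

**Proof of Lemma 1.** By a partition of unity, it suffices to test against $\psi\in C_c^\infty(U_1\times\dots\times U_N)$, where $T$ is bi-Lipschitz on each open set $U_k$. The sets $T(U_k)$ are open by invariance of domain. Define $\tilde\psi(Tx_1,\dots,Tx_N)=\psi(\mathbf x)$ on their product and extend it by zero. This function is Lipschitz and compactly supported.

The diagonal action of $e^{tZ}$ preserves both $F$ and Lebesgue measure, so $\int F(\mathbf y)\tilde\psi(e^{tZ}\mathbf y)\,d\mathbf y$ does not depend on $t$. By Rademacher's theorem and dominated convergence,
$$\int F(\mathbf y)\sum_kZ(y_k)\cdot\nabla_k\tilde\psi(\mathbf y)\,d\mathbf y=0 .$$
Substitute $y_k=Tx_k$. The chain rule holds a.e. and gives $Z(y_k)\cdot\nabla_k\tilde\psi(\mathbf y)=V(x_k)\cdot\nabla_k\psi(\mathbf x)$. The Jacobian is $\prod_jJ(x_j)$, and $F(\mathbf y)=F(\mathbf x)$. This is the claimed identity. ∎

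**Proof of Lemma 2.** We use the Nečas inequality [22]: on the unit ball $B\subset\mathbb R^m$, every $u\in L^2(B)$ with mean $\bar u$ satisfies
$$\|u-\bar u\|_{L^2(B)}\le C\|\nabla u\|_{H^{-1}(B)} .$$

Join a density point of $E$ to a density point of its complement by a path in $\Omega$. For small $r$, the mean of $1_E$ over the ball of radius $r$ varies continuously as the centre moves along the path. It is above $1/2$ at one end and below $1/2$ at the other. By compactness, there are $r_i\to0$ and $\mathbf x^i\to\mathbf x\in\Omega$ such that $u_i(y)=1_E(\mathbf x^i+r_iy)$ has mean $1/2$ on $B$.

Suppose that the values at $\mathbf x$ of the fields in $\mathcal W_E$ span $\mathbb R^m$. Choose $W^l\in\mathcal W_E$ with $W^l(\mathbf x)=e_l$, and put $b_l=\operatorname{div}(1_EW^l)$. On $B$,
$$\partial_lu_i=\operatorname{div}_y\Big(\big(e_l-W^l(\mathbf x^i+r_iy)\big)u_i\Big)+r_i\,b_l(\mathbf x^i+r_iy).$$
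The field inside the divergence and the last term both tend to zero in $L^\infty(B)$. Hence $\nabla u_i\to0$ in $H^{-1}(B)$, and $u_i\to1/2$ in $L^2(B)$. This is impossible, since $|u_i-1/2|=1/2$ everywhere. So the values at $\mathbf x$ lie in a hyperplane, and we take $\xi$ normal to it. ∎

### A.2 The projective and conformal cases

We use two classical facts.

First, the homogeneous quadratic vector fields on $\mathbb R^d$ are the direct sum of the divergence-free ones and those of the form $(c\cdot x)x$. Both summands are $GL(d)$-invariant, and they are irreducible and non-isomorphic as $\mathfrak{sl}(d)$-modules [23].

Second, Liouville's theorem [24] states that for $d\ge3$ a smooth conformal local diffeomorphism on a connected open set is Möbius. Applied to local flows, it shows that a smooth field whose derivative lies everywhere in $\mathfrak{co}(d)$ belongs to $\mathfrak c$. For $d=2$, the algebra $\mathfrak c$ consists of the complex polynomials in $z$ of degree at most $2$.

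**Proof of Lemma 4.** Call the algebra $\mathfrak h$. Let $\mathfrak g_k$ be the space of degree-$k$ homogeneous parts of its elements of degree at most $k$. Then $[\mathfrak g_j,\mathfrak g_k]\subset\mathfrak g_{j+k-1}$. In particular, partial derivatives map $\mathfrak g_k$ into $\mathfrak g_{k-1}$, so $\mathfrak g_k=0$ implies $\mathfrak g_{k+1}=0$. Moreover, $\mathfrak g_k=0$ for large $k$. If $\mathfrak g_2=0$, then $\mathfrak h$ consists of affine fields and lies in $\mathfrak p$. Assume $\mathfrak g_2\neq0$.

Since $\mathfrak h$ contains the constants, $\mathfrak{so}(d)\subset\mathfrak g_1\subset\mathfrak h$. The scalar matrices and the traceless symmetric matrices are non-isomorphic irreducible real $\mathfrak{so}(d)$-modules. Hence either $\mathfrak g_1\subset\mathfrak{co}(d)$ or $\mathfrak g_1\supset\mathfrak{sl}(d)$. For the same reason, $\mathfrak g_1$ contains $I$ as soon as it contains a matrix of nonzero trace.

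*Case $\mathfrak g_1\subset\mathfrak{co}(d)$.* For $Q\in\mathfrak g_k$, the field $(u\cdot\nabla)^{k-1}Q$ is linear with matrix $(k-1)!\,DQ(u)$. So $DQ(u)\in\mathfrak{co}(d)$ for all $u$. If $d\ge3$, this gives $Q\in\mathfrak c$. If $d=2$, it gives $Q=cz^k$. Since $[cz^2,c'z^k]=cc'(k-2)z^{k+1}$, a nonzero $\mathfrak g_3$ would produce elements of every degree. So in all dimensions, every $\mathfrak g_k$ lies in $\mathfrak c$.

*Case $\mathfrak g_1\supset\mathfrak{sl}(d)$.* Suppose that $\mathfrak g_2$ contains the divergence-free summand. It then contains $x_2^2e_1$ and $Q=x_2^2e_2-2x_1x_2e_1$. Since $[Q,x_2^ke_1]=(k+2)x_2^{k+1}e_1$, all degrees occur, which is impossible. Hence $\mathfrak g_2=\{(c\cdot x)x\}$.

If $Q\in\mathfrak g_3$, each $\partial_iQ$ is a linear form times $x$. Euler's identity gives $Q=q(x)x$ with $q$ quadratic. Then $\partial_iQ=(\partial_iq)x+qe_i$ is parallel to $x$, which forces $q=0$. So every $\mathfrak g_k$ lies in $\mathfrak p$.

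In both cases a nonzero element of $\mathfrak g_2$ has nonzero divergence, so one of its partial derivatives has nonzero trace. Thus the field $x$ belongs to $\mathfrak h$. Bracketing with it multiplies the degree-$k$ part by $k-1$, and so $\mathfrak h=\bigoplus_k\mathfrak g_k$. ∎

**Proof of Lemma 5.** Fix a point $p$ and let $M=DT(p)$. For $A\in\mathfrak{so}(d)$, let $V$ be the pullback of the field $y\mapsto A(y-Tp)$, so that
$$DT(x)\,V(x)=A\,(Tx-Tp).\tag{5}$$
Then $V(p)=0$, and $DV(p)$ equals $L:=M^{-1}AM$.

*Conformal case.* The matrix $L$ is traceless and lies in $\mathfrak{co}(d)$, so it is antisymmetric. Thus the symmetric matrix $MM^\top$ commutes with every $A\in\mathfrak{so}(d)$, and is scalar. Hence $T$ is conformal, and for $d\ge3$ it is Möbius.

For $d=2$ we may assume that $T$ is holomorphic, since composing on the left with a reflection does not change $T^*\mathfrak{se}(2)$. Pulling back the fields $1$ and $iz$ shows that $u=1/T'$ and $T/T'$ are polynomials of degree at most $2$. So $T$ is rational, and its derivative $1/u$ has no simple pole. Thus $u$ is constant or equals $c(z-z_0)^2$, and $T$ is Möbius.

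*Projective case.* Consider the quadratic field $\Gamma(u)=M^{-1}D^2T(p)(u,u)$. Differentiating (5) twice at $p$ in the direction $u$ gives
$$D^2V(p)(u,u)=L\,\Gamma(u)-D\Gamma(u)\,Lu .$$
Since $V\in\mathfrak p$, the left side has the form $2(c\cdot u)u$. So the divergence-free part $\Gamma_0$ of $\Gamma$ commutes with every such $L$. The field $Q(u)=M\Gamma_0(M^{-1}u)$ therefore satisfies $Q(Ru)=RQ(u)$ for all $R\in SO(d)$. Taking for $R$ the half-turn in a plane containing $u$ and $Q(u)$ gives $Q(u)=Q(-u)=-Q(u)$. Hence $\Gamma_0=0$.

This holds at every $p$, so there is a smooth field $\gamma$ with
$$\partial_i\partial_jT=\gamma_i\,\partial_jT+\gamma_j\,\partial_iT .\tag{6}$$
Put $S_{ki}=\partial_k\gamma_i-\gamma_k\gamma_i$. Differentiating (6) gives
$$\partial_k\partial_i\partial_jT=S_{ki}\,\partial_jT+S_{kj}\,\partial_iT+2\big(\gamma_k\gamma_i\,\partial_jT+\gamma_k\gamma_j\,\partial_iT+\gamma_i\gamma_j\,\partial_kT\big).$$
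Use the symmetry in $i$ and $k$, with $j=i\ne k$. It yields $2S_{ki}\partial_iT=S_{ik}\partial_iT+S_{ii}\partial_kT$. Hence $S_{ii}=0$ and $S_{ik}=2S_{ki}=4S_{ik}$, so $S=0$.

In particular $\partial_k\gamma_i$ is symmetric, so $\gamma=-\nabla w/w$ on the ball for some positive function $w$. The equation $S=0$ says that $w$ is affine, and (6) then says that $wT$ is affine. The resulting projective matrix is invertible because the image of $T$ has nonempty interior. ∎

### A.3 Construction of invariant rules

**Proof of Lemma 6.** Let $N=n+1$ and write $x_N$ for the query. Define a probability on $[0,1]^N$ by
$$\nu=\sum_h\pi(h)\,\mathrm{Unif}\big(\Pi_h(\mathbf x)\big).$$
Let $\ell_t(v)=\sum_{i\le t}(v_i-y_i)^2$, and set
$$Z_t=\int e^{-\ell_t/2}\,d\nu,\qquad m_t(k)=\frac1{Z_t}\int v_k\,e^{-\ell_t(v)/2}\,d\nu(v),\qquad f_n=\frac1N\sum_{t=0}^{n}m_t(N).$$
This is a Borel rule, and it uses only the labels $y_1,\dots,y_n$. It depends on the points only through the sets $\Pi_h(\mathbf x)$, which gives the invariance.

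For $y\in\{0,1\}$, the function $v\mapsto e^{-(v-y)^2/2}$ is concave on $[0,1]$. By Jensen's inequality,
$$\big(m_t(t+1)-y_{t+1}\big)^2\le-2\log(Z_{t+1}/Z_t),$$
where $y_N$ is the label of the query. Since $\mathcal G$ contains the identity, $\nu$ gives mass at least $\pi(h)/M_h(N)$ to $(h(x_1),\dots,h(x_N))$. Summing over $t$,
$$\sum_{t=0}^n\big(m_t(t+1)-y_{t+1}\big)^2\le-2\log Z_N\le\sum_{i=1}^N\big(h(x_i)-y_i\big)^2+2\log\frac{M_h(N)}{\pi(h)} .$$

Now let the $N$ examples be i.i.d. Exchanging examples $t+1$ and $N$ exchanges the corresponding coordinates of all patterns and leaves $\ell_t$ unchanged. So $(m_t(N),Y_N)$ has the same law as $(m_t(t+1),Y_{t+1})$. By convexity,
$$\mathbb E(f_n-Y_N)^2\le\mathbb E\big(h(X)-Y\big)^2+\frac2N\log\frac{M_h(N)}{\pi(h)} .$$
Subtracting $\mathbb E(\eta(X)-Y)^2$ from both sides gives (4). ∎

### A.4 The rank case

**Proof of Lemma 7.** Let $H=\{x:x_i=c\}$ and fix $p\in H$. The closed sets $\{q\in H:T(q)_j=T(p)_j\}$, $1\le j\le d$, cover $H$. So one of them contains a nonempty relatively open set $O$. By invariance of domain, $T(O)$ is open in the hyperplane $H'=\{x:x_j=T(p)_j\}$.

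For any $q\in H$, the point $Tq$ is tied with every point of $T(O)$. Some point of $T(O)$ differs from $Tq$ in all coordinates other than $j$, so $Tq\in H'$. Thus $T(H)\subset H'$. The set $T(H)$ is open in $H'$ by invariance of domain, and closed because $T$ is a homeomorphism. Hence $T(H)=H'$.

As $c$ varies, the hyperplanes $H$ are disjoint, so their images are disjoint and therefore parallel. The index $j=\sigma(i)$ is thus independent of $c$, and $T(x)_{\sigma(i)}=\varphi_i(x_i)$ with $\varphi_i$ continuous and injective. The function $\varphi_i$ is onto because $T$ is. Finally, $\sigma$ is injective, since a non-constant function cannot depend only on $x_i$ and also only on another coordinate. ∎
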